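# Minimum density power divergence estimation for independent non-homogeneous observations: a short proof and a correction of the limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh and Basu (2013) stated that, under seven regularity conditions, the minimum density power divergence equation for independent non-homogeneous data has a consistent root whose standardized version is asymptotically normal. We give a short proof, based on the sign of one directional derivative. Under the seven conditions it yields consistency, and asymptotic normality when an averaged sample Hessian is used in the standardization. The published standardization, which uses the expected Hessian, follows under an added matrix bound or an added second moment bound. Some addition is unavoidable: for every positive tuning parameter we exhibit a correctly specified two-parameter normal model which satisfies the seven conditions and violates the published conclusion. The matrix bound is exactly what the last step of the original proof needs. It is automatic for scalar parameters, for identically distributed data and for normal linear regression.

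**AMS subject classifications:** Primary 62F12; secondary 62F35, 62J05.

**Keywords and phrases:** Density power divergence, consistent root, asymptotic normality, non-homogeneous observations.

**Contents**

1. Introduction
2. The minimum density power divergence (DPD) estimator
3. Asymptotic properties
4. The need for an additional assumption
5. Application: Normal linear regression
6. Comparison with other proofs
7. Concluding remarks

Appendix A: Proofs of the results

## 1. Introduction

Fixed-design regression, like many other statistical models, produces independent observations whose distributions differ but depend on one common parameter. Basu et al. (1998) [2] proposed the density power divergence for robust estimation from identically distributed data, and Ghosh and Basu (2013) [6] carried the method over to this wider setting. Their main result, Theorem 3.1, asserts that the estimating equation has a consistent and asymptotically normal root. Its proof adapts the classical likelihood argument, as presented by Lehmann and Casella (1998 [10], Chapter 6). It has since been reused for other divergences, for example by Purkayastha and Basu (2020) [13].

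The shortest earlier route known to us for results of this type is the contraction method of Yuan and Jennrich (1998) [16], Jacod and Sørensen (2018) [8] and Kuchibhotla (2018) [9]. We show that less is needed. Minimize the objective function over a small closed ball around the target. Moving from the minimizer towards the centre cannot lower the objective. This one inequality places the minimizer in the interior, so it is a root, and the identity used in the inequality then gives its limit distribution. The optimality inequality is a standard tool. We take its use for locating an estimator from the work of Loh and Wainwright (2015) [12] and Loh (2017) [11] on penalized M-estimation.

We do not prove the normality statement of [6] exactly as printed, because in that generality it is false. The original proof ends by discarding a small matrix error after multiplying it by matrices which the assumptions do not control. We prove the consistency statement, and the limit law which precedes that step, under the original assumptions alone. We then find the necessary and sufficient condition for the step to be a valid inference, and prove the printed conclusion under it.

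Section 2 fixes the notation and Section 3 states the theorem. The counterexample is in Section 4 and the regression application in Section 5. Section 6 compares the argument with earlier ones, and Section 7 concludes. Proofs are collected in the Appendix, where Section A.1 contains the whole proof of the main theorem.

## 2. The minimum density power divergence (DPD) estimator

Let $Y_1,Y_2,\ldots$ be independent, with densities $g_1,g_2,\ldots$ relative to a common measure. The model for $g_i$ is $\{f_i(\cdot;\theta):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^p$. For a tuning parameter $\alpha>0$ put

$$
V_i(y;\theta)=\int f_i(x;\theta)^{1+\alpha}dx-\Big(1+\frac1\alpha\Big)f_i(y;\theta)^\alpha,
$$

and for $\alpha=0$ put $V_i(y;\theta)=-\ln f_i(y;\theta)$. The minimum DPD method minimizes $H_n(\theta)=n^{-1}\sum_{i=1}^nV_i(Y_i;\theta)$. We work with $L_n=H_n/(1+\alpha)$, so the estimating equation is

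$$
\nabla L_n(\theta)=0. \tag{2.1}
$$

Here $\nabla$ and $\nabla^2$ are the gradient and Hessian in $\theta$, and subscripts on $\nabla$ indicate partial derivatives.

As in [6], we suppose that a single best fitting parameter $\theta^g$ minimizes $E\,V_i(Y_i;\theta)$ for every $i$. A *consistent sequence of roots* is a sequence of random vectors which converges to $\theta^g$ in probability and satisfies (2.1) with probability tending to one. Define

$$
J^{(i)}=\frac{E\,\nabla^2V_i(Y_i;\theta^g)}{1+\alpha},\qquad
\Psi_n=\frac1n\sum_{i=1}^nJ^{(i)},\qquad
\Omega_n=\frac1n\sum_{i=1}^n\operatorname{Var}\Big[\frac{\nabla V_i(Y_i;\theta^g)}{1+\alpha}\Big].
$$

This $\Omega_n$ is the matrix in equation (3.6) of [6], which is the one used in the applications there. Equation (3.4) of [6] omits the factor $(1+\alpha)^{-2}$. Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

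## 3. Asymptotic properties

The following are the assumptions of [6], except that smoothness and domination are required only near $\theta^g$.

**(A1)** All the densities $f_i(\cdot;\theta)$ and $g_i$ have the same support.

**(A2)** The point $\theta^g$ lies in an open set $\omega\subseteq\Theta$ on which each $f_i(y;\cdot)$ is three times continuously differentiable, for almost every $y$.

**(A3)** On $\omega$, the integrals $\int f_i^{1+\alpha}$ and $\int f_i^\alpha g_i$ may be differentiated three times under the integral sign. For $\alpha=0$ the second integral is read as $\int g_i\ln f_i$.

**(A4)** Each $J^{(i)}$ is positive definite, and there is $\lambda_0>0$ with $\lambda_{\min}(\Psi_n)\ge\lambda_0$ for all $n$.

**(A5)** For all $j,k,l$ there are bounds $|\nabla_{jkl}V_i(y;\theta)|\le M^{(i)}_{jkl}(y)$, valid for $\theta\in\omega$, with $n^{-1}\sum_{i=1}^nE\,M^{(i)}_{jkl}(Y_i)=O(1)$.

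**(A6)** For all $j,k$, both $X_i=\nabla_jV_i(Y_i;\theta^g)$ and $X_i=\nabla_{jk}V_i(Y_i;\theta^g)-E\,\nabla_{jk}V_i(Y_i;\theta^g)$ satisfy

$$
\lim_{N\to\infty}\ \sup_n\ \frac1n\sum_{i=1}^nE\big[|X_i|\,I(|X_i|>N)\big]=0.
$$

**(A7)** The matrix $\Omega_n$ is nonsingular for large $n$, and the vectors $\xi_{ni}=n^{-1/2}\Omega_n^{-1/2}\nabla V_i(Y_i;\theta^g)$ satisfy

$$
\sum_{i=1}^nE\big[\|\xi_{ni}\|^2I(\|\xi_{ni}\|>\epsilon)\big]\to0\qquad\text{for every }\epsilon>0.
$$

The next assumption is not in [6]. It enters only the last part of the theorem.

**(A8)** The sequence $\kappa_n=\|\Omega_n^{-1/2}\|\,\|\Psi_n^{-1}\Omega_n^{1/2}\|$ is bounded.

**Theorem 3.1.** *Let $\alpha\ge0$ and assume (A1)–(A7).*

*(i) Equation (2.1) has a consistent sequence of roots $\theta_n$. Any two such sequences coincide with probability tending to one.*

*(ii) The averaged Hessian $\bar\Psi_n=\int_0^1\nabla^2L_n\big(\theta^g+t(\theta_n-\theta^g)\big)dt$ satisfies $\|\bar\Psi_n-\Psi_n\|\xrightarrow{P}0$, and*

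$$
\Omega_n^{-1/2}\,\bar\Psi_n\big[\sqrt n(\theta_n-\theta^g)\big]\xrightarrow{\mathcal D}N_p(0,I_p).
$$

*(iii) If (A8) also holds, then*

$$
W_n:=\Omega_n^{-1/2}\,\Psi_n\big[\sqrt n(\theta_n-\theta^g)\big]\xrightarrow{\mathcal D}N_p(0,I_p). \tag{3.1}
$$

Theorem 3.1 of [6] consists of the existence statement in (i) and of (3.1), both asserted under (A1)–(A7).

**Remark 3.1.** Given (A4), Assumption (A8) holds in each of the following cases.

1. The condition number of $\Omega_n$ is bounded, since $\kappa_n\le\lambda_0^{-1}\{\lambda_{\max}(\Omega_n)/\lambda_{\min}(\Omega_n)\}^{1/2}$. This covers $p=1$, the i.i.d. setting of [2], and every model in which $\Omega_n$ has a nonsingular limit.
2. There are constants $c,C>0$ with $c\Psi_n\preceq\Omega_n\preceq C\Psi_n$ in the positive semidefinite order. Then $\|\Omega_n^{-1}\|\le1/(c\lambda_0)$ and $\|\Psi_n^{-1}\Omega_n\Psi_n^{-1}\|\le C/\lambda_0$, so $\kappa_n\le\lambda_0^{-1}\sqrt{C/c}$. This covers maximum likelihood at the model, where $\Omega_n=\Psi_n$.

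**Remark 3.2.** The only part of (A4) used in the proof is that $\lambda_{\min}(\Psi_n)\ge\lambda_0$ for large $n$. Neither $\Psi_n$ nor $\Omega_n$ is required to converge or to stay bounded.

A moment condition can take the place of (A8).

**Corollary 3.2.** *Assume (A1)–(A7). Then (3.1) also holds if each sequence $(X_i)$ in (A6) satisfies $n^{-1}\sum_{i=1}^nE X_i^2=O(1)$.*

## 4. The need for an additional assumption

Fix $\alpha>0$ and let $\Theta=(-1,1)^2$, with points $\theta=(s,t)^T$. Put

$$
w_i=\begin{cases}i^{3/4}&\text{if $i$ is the eighth power of an integer},\\ 1&\text{otherwise},\end{cases}
\qquad \sigma_i=w_i^{-1/(2\alpha)},\qquad
\mu_i(\theta)=\begin{pmatrix}s\\ (t+s^2)/w_i\end{pmatrix}.
$$

Consider the nonlinear regression model with known variances

$$
f_i(\cdot;\theta)=N_2\big(\sigma_i\mu_i(\theta),\ \sigma_i^2I_2\big),\qquad g_i=f_i(\cdot;0). \tag{4.1}
$$

It is identifiable and correctly specified, with $\theta^g=0$.

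**Theorem 4.1.** *For every $\alpha>0$, model (4.1) satisfies (A1)–(A7) with $\omega=\Theta$. However, there is no consistent sequence of roots for which $W_n$ has a nonsingular normal limit. In particular (3.1) fails.*

The reason is that a few heavily weighted observations slow down the estimation of $s$. The squared error in $s$ then overwhelms the $n^{-1/2}$ scale which (3.1) predicts for $t$. That components converging at different rates need special care is well known; see Radchenko (2008) [14].

The proof in [6] passes to (3.1) from the two facts in Theorem 3.1(ii), with a Taylor coefficient matrix in the role of $\bar\Psi_n$. Our proof of part (iii) shows that this inference is valid under (A8). The converse is also true.

**Proposition 4.2.** *Let $\Psi_n$ and $\Omega_n$ be any symmetric positive definite matrices with $\lambda_{\min}(\Psi_n)\ge\lambda_0>0$ for which (A8) fails. Then there are symmetric matrices $A_n$ and random vectors $R_n$ such that $\|A_n-\Psi_n\|\to0$ and $\Omega_n^{-1/2}A_nR_n\sim N_p(0,I_p)$, while $\Omega_n^{-1/2}\Psi_nR_n$ does not converge in distribution to $N_p(0,I_p)$.*

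Thus Theorem 3.1(iii) covers every sequence $(\Psi_n,\Omega_n)$ for which that inference is valid. We do not claim that (A8) is necessary for (3.1) in each individual model.

## 5. Application: Normal linear regression

Let $Y_i=x_i^T\beta+e_i$ with independent $N(0,\sigma^2)$ errors, and let $\theta=(\beta^T,\sigma^2)^T$. Suppose that the $x_i$ are bounded and that $\Sigma_n=n^{-1}\sum_{i=1}^nx_ix_i^T$ has eigenvalues bounded away from zero for large $n$. Both requirements follow from conditions (R1) and (R2) of [6]. The normal integrals evaluated in equations (6.7) and (6.9) there give

$$
\Psi_n=\begin{pmatrix}a_1\Sigma_n&0\\0&a_2\end{pmatrix},\qquad
\Omega_n=\begin{pmatrix}b_1\Sigma_n&0\\0&b_2\end{pmatrix},
$$

with positive constants depending only on $\alpha$ and $\sigma$. Both matrices therefore have eigenvalues bounded away from zero for large $n$, and (A8) holds by the second case of Remark 3.1.

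Assumptions (A1)–(A3) hold for normal densities. On a small ball around the true parameter, the first three derivatives of $V_i(Y_i;\cdot)$ are bounded by $C(1+e_i^2)$, with $C$ free of $i$. These bounds are identically distributed and square integrable, which gives (A5)–(A7).

When $\beta$ has two or more components, each $J^{(i)}$ is singular, since its upper block is a multiple of $x_ix_i^T$. By Remark 3.2 this does no harm. Hence (3.1) holds, and the regression limit theorem of [6] (Theorem 6.2 there) is unaffected by the correction.

## 6. Comparison with other proofs

A law of large numbers and a central limit theorem are common to all the arguments below. They differ in how the root is found and linearized.

The proof in [6] expands the objective to third order, bounds three terms on a sphere and diagonalizes a quadratic form. It then selects the nearest root to remove the dependence on the radius, and makes a new expansion for normality. Section A.1 uses one first order identity, (A.3), for both purposes. Its radius is explicit and tends to zero, so consistency needs no selection of roots or diagonal argument.

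The contraction method, in the compact form of Kuchibhotla (2018 [9], Theorem 2.1), also obtains existence and an error bound together. Applied here, it would introduce the map $\theta\mapsto\theta-\Psi_n^{-1}\nabla L_n(\theta)$, show that it contracts, show that it maps a ball into itself, and invoke Banach's theorem. The single line (A.4) replaces these four steps. The saving comes from the fact that (2.1) is a gradient equation, which the contraction method neither needs nor uses.

Aitchison and Silvey (1958) [1] rely on Brouwer's theorem, and Foutz (1977) [4] on the inverse function theorem. Gauss and Nagler (2024) [5] use the same radial sign condition as we do, and pass from it to a root through a general existence theorem for zeros of vector fields. Here it is enough that a continuous function attains its minimum on a closed ball. The convexity method of Hjort and Pollard (2011) [7] is also short, but it is formulated for convex criteria, and the DPD objective is in general not convex.

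## 7. Concluding remarks

Under (A1)–(A7), consistency and a normal limit with the averaged sample Hessian follow from elementary calculus, one truncation and the Lindeberg–Feller theorem. Replacing that Hessian by its expectation is a separate step. It is justified by (A8) or by the moment bound of Corollary 3.2, and it can fail without them. Results for other divergences which reuse the proof in [6] should be checked at the same step.

## Appendix A: Proofs of the results

### A.1. Proof of Theorem 3.1

Write

$$
S_n=\nabla L_n(\theta^g),\qquad D_n=\nabla^2L_n(\theta^g)-\Psi_n,\qquad M_n=\frac1n\sum_{i=1}^n\sum_{j,k,l}M^{(i)}_{jkl}(Y_i).
$$

*Choice of the ball.* Since $\theta^g$ is an interior minimizer, (A3) gives $E\,\nabla V_i(Y_i;\theta^g)=0$. So each entry of $S_n$ and $D_n$ is, up to the factor $1+\alpha$, an average of independent centred variables $X_i$ as in (A6). Split $X_i$ according to whether $|X_i|\le N$, and centre both parts. The average of the bounded parts has variance at most $N^2/n$, so

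$$
E\Big|\frac1n\sum_{i=1}^nX_i\Big|\le\frac N{\sqrt n}+\frac2n\sum_{i=1}^nE\big[|X_i|\,I(|X_i|>N)\big]. \tag{A.1}
$$

This is the usual truncation bound; compare Chandra (1989) [3]. Taking $N=n^{1/4}$ gives $E\|S_n\|\to0$ and $E\|D_n\|\to0$.

Let $B_n$ be the closed ball with centre $\theta^g$ and radius $r_n=(E\|S_n\|)^{1/2}+n^{-1}\to0$. Take $n$ so large that $B_n\subset\omega$. By (A5) and the mean value theorem, on any ball in $\omega$ centred at $\theta^g$,

$$
\|\nabla^2L_n(\theta)-\Psi_n\|\le\|D_n\|+M_n\|\theta-\theta^g\|. \tag{A.2}
$$

On $B_n$ this is at most $\delta_n=\|D_n\|+M_nr_n$. Both $\delta_n$ and $\|S_n\|/r_n$ tend to zero in mean, so the event

$$
\mathcal E_n=\{\delta_n+\|S_n\|/r_n<\lambda_0\}
$$

has probability tending to one.

*Proof of consistency.* On $\mathcal E_n$, let $\theta_n=\theta^g+h_n$ minimize $L_n$ over $B_n$. By (A.2) and (A4), $L_n$ is strictly convex there, so the minimizer is unique and hence measurable. Off $\mathcal E_n$ put $\theta_n=\theta^g$. Then $\|h_n\|\le r_n\to0$ and $\|\bar\Psi_n-\Psi_n\|\le\delta_n\xrightarrow{P}0$. The fundamental theorem of calculus gives

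$$
\nabla L_n(\theta_n)=S_n+\bar\Psi_nh_n. \tag{A.3}
$$

On $\mathcal E_n$, the function $t\mapsto L_n(\theta^g+th_n)$ on $[0,1]$ is smallest at $t=1$, so its derivative there is not positive:

$$
0\ \ge\ h_n^T\nabla L_n(\theta_n)\ \ge\ (\lambda_0-\delta_n)\|h_n\|^2-\|S_n\|\,\|h_n\|. \tag{A.4}
$$

If $\|h_n\|=r_n$, the right side is positive by the definition of $\mathcal E_n$. Hence $\theta_n$ is interior to $B_n$, and $\nabla L_n(\theta_n)=0$ on $\mathcal E_n$.

Let $\theta_n'$ be another consistent sequence of roots. By (A.2), with probability tending to one, $\nabla^2L_n$ is positive definite along the segment joining the critical points $\theta_n$ and $\theta_n'$. They must then coincide. This proves (i).

*Proof of asymptotic normality.* The Lindeberg–Feller theorem (van der Vaart 1998 [15], Proposition 2.27) says that row sums of independent centred vectors converge to $N_p(0,I_p)$ if their covariances add up to $I_p$ and they satisfy the condition displayed in (A7). Applied to $-\xi_{ni}/(1+\alpha)$, it gives

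$$
T_n:=-\sqrt n\,\Omega_n^{-1/2}S_n\xrightarrow{\mathcal D}N_p(0,I_p).
$$

On $\mathcal E_n$, identity (A.3) says that $\Omega_n^{-1/2}\bar\Psi_n\sqrt n\,h_n=T_n$. This proves (ii).

For (iii), put $\gamma_n=\kappa_n\|\bar\Psi_n-\Psi_n\|$. On $\mathcal E_n$,

$$
W_n-T_n=\Omega_n^{-1/2}(\Psi_n-\bar\Psi_n)\Psi_n^{-1}\Omega_n^{1/2}\,W_n,
$$

so $\|W_n-T_n\|\le\gamma_n\|W_n\|$. When $\gamma_n\le1/2$ this implies

$$
\|W_n-T_n\|\le2\gamma_n\|T_n\|. \tag{A.5}
$$

Under (A8) we have $\gamma_n\xrightarrow{P}0$, and (3.1) follows. $\square$

### A.2. Proof of Corollary 3.2

Chebyshev's inequality shows that $S_n$ and $D_n$ are $O_P(n^{-1/2})$. The same is then true of $h_n$ by (A.4), and of $\bar\Psi_n-\Psi_n$ by (A.2). Since $\Omega_n$ and $\Psi_n^{-1}$ are bounded, $\gamma_n=O_P(\|(n\Omega_n)^{-1/2}\|)$.

Fix $m$ with $\Omega_m$ nonsingular. By (A7), $E\|\xi_{ni}\|^2\le\epsilon^2+o(1)$ for each fixed $i$ and every $\epsilon>0$. Hence

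$$
\lambda_{\min}(m\Omega_m)\,\|(n\Omega_n)^{-1}\|\le\operatorname{tr}\big[(n\Omega_n)^{-1}m\Omega_m\big]=\frac1{(1+\alpha)^2}\sum_{i=1}^mE\|\xi_{ni}\|^2\to0.
$$

Thus $\gamma_n\xrightarrow{P}0$, and (A.5) gives (3.1). $\square$

### A.3. Proof of Theorem 4.1

The vectors $Z_i=Y_i/\sigma_i$ are i.i.d. $N_2(0,I_2)$. Let $\rho(z)=-\alpha^{-1}(2\pi)^{-\alpha}e^{-\alpha\|z\|^2/2}$. Its partial derivatives, written $\rho_1,\rho_2,\rho_{11},\ldots$, are all bounded. Since $\sigma_i^{-2\alpha}=w_i$,

$$
V_i(Y_i;\theta)=c_i+(1+\alpha)\,w_i\,\rho\big(Z_i-\mu_i(\theta)\big), \tag{A.6}
$$

where $c_i$ does not depend on $\theta$. The exceptional weights up to index $n$ are $k^6$ with $k\le n^{1/8}$, so

$$
\sum_{i\le n,\ w_i>1}w_i\le n^{7/8},\qquad \sum_{i\le n}w_i^2\sim\frac{n^{13/8}}{13}. \tag{A.7}
$$

*Verification of the assumptions.* Assumptions (A1)–(A3) follow from the normal form of the densities and the boundedness of the derivatives of $\rho$. At $\theta=0$, with these derivatives evaluated at $Z_i$,

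$$
\frac{\nabla V_i}{1+\alpha}=-\begin{pmatrix}w_i\rho_1\\ \rho_2\end{pmatrix},\qquad
\frac{\nabla^2V_i}{1+\alpha}=\begin{pmatrix}w_i\rho_{11}-2\rho_2&\rho_{12}\\ \rho_{12}&\rho_{22}/w_i\end{pmatrix}.
$$

By symmetry, $\rho_1$, $\rho_2$, $\rho_{12}$ and $\rho_1\rho_2$ have mean zero. Put $a=E\rho_{11}=E\rho_{22}$ and $b=E\rho_1^2=E\rho_2^2>0$. Integration by parts gives $a=E[Z_{i1}\rho_1(Z_i)]>0$. Therefore, using (A.7),

$$
J^{(i)}=a\begin{pmatrix}w_i&0\\0&1/w_i\end{pmatrix},\qquad \Psi_n\to aI_2,\qquad
\Omega_n=b\begin{pmatrix}n^{-1}\sum_{i\le n}w_i^2&0\\0&1\end{pmatrix}. \tag{A.8}
$$

This gives (A4).

By (A.6), all derivatives of $V_i$ of orders one to three, centred or not, are bounded on $\Theta$ by $Cw_i$ for a constant $C$. So (A5) follows from (A.7).

For $N\ge C$, the average in (A6) involves only indices with $w_i>N/C\ge1$. It vanishes unless $n^{3/4}>N/C$, and in that case it is at most $Cn^{-1/8}\le C(C/N)^{1/6}$. This gives (A6).

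Finally, $\max_{i\le n}\|\xi_{ni}\|$ has a nonrandom bound of order $n^{3/4-13/16}+n^{-1/2}$, which tends to zero. The sum in (A7) is therefore zero for large $n$.

*Failure of the conclusion.* Let $(s_n,t_n)^T$ be any consistent sequence of roots, and put $\eta_n=t_n+s_n^2$. With probability tending to one, the second coordinate of (2.1) gives

$$
0=\frac1n\sum_{i=1}^n\rho_2\big(Z_{i1}-s_n,\ Z_{i2}-\eta_n/w_i\big)=F_n(s_n)-\hat a_n\eta_n,
$$

where

$$
F_n(s)=\frac1n\sum_{i=1}^n\rho_2(Z_{i1}-s,Z_{i2}),\qquad
\hat a_n=\frac1n\sum_{i=1}^n\frac1{w_i}\int_0^1\rho_{22}\big(Z_{i1}-s_n,\ Z_{i2}-u\eta_n/w_i\big)du.
$$

The function $\rho_{22}$ is bounded and Lipschitz, and $w_i=1$ for all but at most $n^{1/8}$ indices. Hence $\hat a_n=n^{-1}\sum_i\rho_{22}(Z_i)+o_P(1)\xrightarrow{P}a$.

For each $s$, both $F_n(s)$ and $F_n'(s)$ are averages of i.i.d. variables which are bounded uniformly in $s$. These variables are odd in $Z_{i2}$ and so have mean zero. Thus

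$$
E\sup_{|s|\le1}|F_n(s)|\le E|F_n(0)|+\int_{-1}^1E|F_n'(s)|\,ds=O(n^{-1/2}).
$$

It follows that

$$
t_n+s_n^2=O_P(n^{-1/2}). \tag{A.9}
$$

By (A.7) and (A.8), the coordinates of $W_n$ are $n^{3/16}s_n$ and $n^{1/2}t_n$, multiplied by nonrandom factors with finite positive limits. Suppose that $W_n$ converges in distribution. Then $t_n=O_P(n^{-1/2})$, so $s_n=O_P(n^{-1/4})$ by (A.9). The first coordinate of $W_n$ is then $O_P(n^{-1/16})$, and the limit cannot be a nonsingular normal law. $\square$

### A.4. Proof of Proposition 4.2

Put $P_n=\Omega_n^{-1/2}$ and $Q_n=\Psi_n^{-1}\Omega_n^{1/2}$. Choose unit vectors $u_n,v_n$ with $\|Q_nu_n\|=\|Q_n\|$ and $\|P_nv_n\|=\|P_n\|$. Let $U_n$ be a reflection, or the identity, which takes $Q_nu_n/\|Q_n\|$ to $v_n$. Then $U_n$ is symmetric, $\|U_n\|=1$ and $\|P_nU_nQ_n\|=\kappa_n$.

Take a subsequence along which $\kappa_n\to\infty$ and $\kappa_n^{-1/2}<\lambda_0$. Set $A_n=\Psi_n+\kappa_n^{-1/2}U_n$ on this subsequence and $A_n=\Psi_n$ elsewhere. Each $A_n$ is invertible, and $\|A_n-\Psi_n\|\to0$. With $T\sim N_p(0,I_p)$, let $R_n=A_n^{-1}\Omega_n^{1/2}T$. Then

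$$
\Omega_n^{-1/2}A_nR_n=T,\qquad \Omega_n^{-1/2}\Psi_nR_n=C_n^{-1}T,\qquad\text{where } C_n=P_nA_nQ_n.
$$

Along the subsequence, $C_n=I_p+\kappa_n^{-1/2}P_nU_nQ_n$ has norm at least $\kappa_n^{1/2}-1$. The covariance matrix of the normal vector $C_n^{-1}T$ therefore has smallest eigenvalue $\|C_n\|^{-2}\to0$. This rules out the limit $N_p(0,I_p)$. $\square$
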